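# WHEN FIXED-DEPTH MAX-AGGREGATION GNNS FIT EVERY TRAINING SET, C₂-DEFINABLE PLANNING CLASSES WITH ATOMIC GOALS HAVE SYMBOLIC OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relational graph neural networks (R-GNNs) with max aggregation sort objects into finitely many logical classes, but their readout sees unbounded class counts. Networks could therefore fit ever larger training sets by storing ever larger tables, with no general policy behind them. We rule this out for STRIPS domains with predicates of arity at most two, and instance classes that have atomic goals and are definable in the two-variable counting logic $C_2$. Suppose that, at a fixed depth, every finite set of transitions is correctly classified as optimal or not by some max-aggregation R-GNN. We prove that one finite set of threshold rules over $C_2$ concepts is then an optimal policy on all solvable instances. No bound on width, readout size or plan length is assumed. In the same setting there is a size $N$ such that every network of that depth without errors on states with at most $N$ objects yields an optimal general policy: the shortest decision tree, with linear and modular tests on its class counts, that reproduces its labels. This $N$ is not computable. The existence result fails with sum aggregation, with conjunctive goals, without $C_2$-definability, or when the networks only have to act optimally. In each case there is a domain where networks succeed on every finite set, but no optimal policy runs in logarithmic space.

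## 1 INTRODUCTION

A general policy solves every instance of a planning domain with one finite description. Symbolic methods express such policies by rules over description-logic concepts (Bonet & Geffner, 2018; Francès et al., 2021), and neural methods express them by R-GNNs (Ståhlberg et al., 2022). Anonymous (2027) connects the two. That paper trains max-aggregation R-GNNs to recognize optimal transitions for atomic goals, decodes their embeddings into concepts, and replaces the readout by rules. The rules perform as well as the networks, which suggests that R-GNNs generalize because a symbolic policy underlies them.

The theory in that paper stops at the encoder. Small instances contain every computation on a single object, but the readout receives counts that grow with the instance, and no guarantee is given for it. A large readout can assign arbitrary labels to finitely many count vectors. Zero training error, even at every instance size, thus need not indicate that any finite policy exists. The same gap affects the expressiveness test of Drexler et al. (2024), which characterizes when a GNN can represent optimal values on a *finite* set of instances.

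In this paper, we ask: *if networks of a fixed depth can fit every finite training set, must there be a finite symbolic policy for all instances?* We show that the answer is yes for max aggregation, atomic goals and $C_2$-definable classes over unary and binary predicates.

The reason lies in planning itself. Adding objects to an instance never invalidates a plan for an atomic goal. Consider the *optimistic value* of a state: the length of the shortest plan among all states that look the same to the network. We show that monotonicity makes a suitable version of this value depend on only finitely many threshold tests, even when the domain simulates a Turing machine. Being an optimal transition is not a monotone property. However, whenever the network's input determines the label, that label can be recovered by comparing two optimistic values.

Our contributions, all for predicates of arity at most two, are:

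- A **symbolic policy theorem** (Section 4). For every depth and every $C_2$-definable class with atomic goals, one finite rule set correctly labels each transition whose label is determined by what a max-aggregation R-GNN sees.
- A **definability theorem** behind it (Section 4.1). Minimizing any monotone function with values in $\mathbb N\cup\{\infty\}$ over the structures with given $C_2$-type counts yields a $C_2$-definable function.
- A **finite cover theorem for policies** (Section 5). For the same classes and a fixed depth, zero error on one finite training set guarantees that an extracted decision tree is optimal on all solvable instances.
- **Counterexamples** (Section 6) showing that max aggregation, $C_2$-definability, atomic goals and labels on all transitions are each needed.

## 2 BACKGROUND

**Classical and generalized planning.** A *domain* has finitely many unary and binary predicates and finitely many STRIPS action schemas. All atoms of a schema are over its parameters, and preconditions may contain negative literals and (in)equalities. Constants and nullary atoms can be written as unary atoms of marked objects. A *state* is a finite nonempty set of objects with a set of true atoms, and it stores its goal in static predicates $p_g$. We identify an instance with its initial state.

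A *class* $\mathcal Q$ is a set of states closed under renaming and under taking successors. It has *atomic goals* if every state has exactly one goal atom. We write $V^*(s)\in\mathbb N\cup\{\infty\}$ for the optimal plan length, and call $s$ *solvable* if it is finite.

An *example* is a transition $(s,s')$ from a solvable state $s\in\mathcal Q$. It is *good* if $V^*(s')=V^*(s)-1$, and *bad* otherwise. A classifier *fits* a set of examples if it accepts exactly the good ones, and it is *exact* if it fits all examples. An exact classifier is an optimal general policy: following any accepted transitions from a solvable state $s$ reaches the goal in $V^*(s)$ steps.

**Concepts and rules.** The logic $C_2$ is first-order logic with two variables and the quantifiers $\exists^{\ge k}$. A *concept* is a $C_2$ formula with at most one free variable. This includes all concepts of the description logics $\mathcal{ALCI}$ and $\mathcal{ALCIQ}$. A *threshold test* $\#C\ge k$ asks whether at least $k$ objects satisfy $C$.

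We read a pair $(s,s')$ of states with the same objects and goal as one structure, with predicates $p$ for $s$ and $p'$ for $s'$. A *threshold policy* is a finite Boolean combination of threshold tests on this structure. Equivalently, it is a $C_2$ sentence about the transition.

A class is *$C_2$-definable* if it is the set of finite models of a $C_2$ sentence. This covers typing, symmetric road maps, and invariants such as "each ball is in exactly one room or gripper". The classes $\mathcal Q_{grip}$ and $\mathcal Q_{ferry}$ of Anonymous (2027) are of this kind. Connectivity and acyclicity are not $C_2$-definable.

## 3 RELATIONAL GNNS AND THEIR CONFLICTS

**Encoder and readout.** We use the transition classifiers of Anonymous (2027). All objects start with the same embedding. In each of $L$ layers, every atom sends each of its arguments a message that depends on the predicate, the position and the arguments' embeddings. Goal atoms are included, marked as true or false. Each object updates its embedding using the componentwise maximum of its messages.

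The readout receives the sums $\mathbf E(s)$ and $\mathbf E(s')$ of the final embeddings, and accepts the transition if its output is positive. We call such a network a *max R-GNN*. In our positive results, embeddings may be binary or real, and the readout may be any function.

**Colors.** All objects start with one *color*. In each round, the new color of an object consists of its old color and the set of triples (predicate, position, colors of the arguments) over the atoms containing it. After $L$ rounds there are finitely many colors, and for all weights the final embedding is a function of the color (Anonymous, 2027, Appendix A.2). By induction on the rounds, each color is a concept. The following notion adapts the conflicts of Drexler et al. (2024) from states to transitions.

**Definition 1 (Conflicts).** A good example $(s,s')$ and a bad example $(r,r')$ are in *$L$-conflict* if $s$ and $r$ have equally many objects of each color after $L$ rounds, and so do $s'$ and $r'$.

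No $L$-layer max R-GNN fits two examples that are in $L$-conflict.

## 4 FINITE RULES REPLACE THE READOUT

Conflicts limit all networks of a given depth. Our main result says that one finite rule set is correct everywhere else.

**Theorem 1 (Symbolic policies, proof in Appendix A.4).** *Let $\mathcal Q$ be a $C_2$-definable class with atomic goals, and fix $L$. There is a threshold policy $\varphi$ that correctly labels every example that is in no $L$-conflict. In particular, if every finite set of examples is fitted by some $L$-layer max R-GNN, then $\varphi$ is exact, and hence optimal on every solvable instance of $\mathcal Q$.*

The networks in the hypothesis may be unrelated to each other and may grow arbitrarily with the training set. The policy $\varphi$ depends only on the domain, the class and $L$.

### 4.1 Optimistic values are definable

We first refine colors so that they also capture the invariants of the class. The *$(\ell,c)$-type* of an object is obtained by $\ell$ rounds of color refinement that count up to $c$ and also count non-neighbors (Appendix A.1). The *census* of a structure is the exact number of objects of each type. For large enough $\ell$ and $c$, the census determines both the color counts and membership in a given $C_2$-definable class.

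Let $\mathcal T$ be a class of finite structures. A function $V:\mathcal T\to\mathbb N\cup\{\infty\}$ is *monotone* if $V(F)\le V(H)$ whenever $H,F\in\mathcal T$ and $H$ is an induced substructure of $F$. Its *optimistic value* is

$$V_\downarrow(G)=\min\{V(H): H\in\mathcal T \text{ has the same census as } G\}.$$

**Theorem 2 (Definability, proof in Appendix A.3).** *Fix $\ell,c\ge1$ and a finite vocabulary of unary and binary predicates. Suppose that membership in $\mathcal T$ depends only on the census and that $V$ is monotone. Then the outcomes of finitely many threshold tests determine $V_\downarrow$ on $\mathcal T$.*

The function $V$ need not be local, definable or even computable. As an illustration, let $V$ be the length of a corridor leading to the goal. A long corridor can be cut and reconnected into a short corridor and a separate loop without changing the census. So $V$ is unbounded, while $V_\downarrow$ is eventually constant.

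The proof generalizes this operation to structures with many relations, dense parts and objects of unbounded degree. Call a sequence of structures *convergent* if every threshold test has an eventually constant outcome along it.

**Lemma 1 (Embedding, proof in Appendix A.2).** *Let $G_1,G_2,\ldots$ be convergent. There is an $i_0$ such that the following holds for every $i\ge i_0$ and all sufficiently large $j$: every structure with the census of $G_i$ is an induced substructure of some structure with the census of $G_j$.*

Along a convergent sequence, a low value attained once after $i_0$ therefore remains available at all much later positions. A compactness argument turns this into Theorem 2.

### 4.2 From values to labels

On a transition $(s,s')$, both $V=V^*(s)$ and $W=V^*(s')$ are monotone. The policy of Theorem 1 is

$$\text{accept }(s,s')\quad\text{if and only if}\quad W_\downarrow(s,s')<V_\downarrow(s,s').\tag{1}$$

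If all examples with a given census are good, then $V=W+1$ throughout that census, so the two minima also differ by one. If all are bad, then $W\ge V$ throughout, and the same holds for the minima. Theorem 2 makes (1) a threshold policy.

The argument uses only that the network's output is determined by a census. It therefore also covers encoders that count neighbors up to a fixed threshold, pool globally between layers, or read $s$ and $s'$ jointly.

## 5 SMALL TRAINING INSTANCES DETERMINE THE POLICY

The rules of Theorem 1 may use concepts that a given network has not learned. We now extract a policy from the network's own concepts and labels.

Let $x_1,\ldots,x_m$ be the final embedding vectors that a network produces on $\mathcal Q$, and let $\mathbf n(s)\in\mathbb N^m$ count the objects that receive each of them. A *count tree* is a finite decision tree whose tests are linear inequalities and congruences, with integer coefficients, in $\mathbf n(s)$ and $\Delta=\mathbf n(s')-\mathbf n(s)$. Its *length* is that of its encoding over a fixed finite alphabet. Let $T_N$ be the set of examples with at most $N$ objects, which is finite up to renaming.

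**Theorem 3 (Finite cover for policies, proof in Appendix A.5).** *Let $\mathcal Q$ be a $C_2$-definable class with atomic goals, and fix $L$. There is a number $N$ with the following property. For every $L$-layer max R-GNN that fits $T_N$, every shortest count tree that reproduces the network's labels on $T_N$ is exact.*

**What this means for decoding.** One $N$ works for all widths, weights and readouts. The theorem assumes neither that a general policy exists nor that the network behaves well beyond $T_N$. The network can also be discarded after extraction. The concepts decoded by Anonymous (2027) depend only on colors, so they compute $\mathbf n$ on all of $\mathcal Q$ once the decoding sample contains every color that occurs in $\mathcal Q$.

**Limits.** Threshold policies and count trees are richer than rules over the signs of $\Delta$, and we do not claim that sign rules suffice. The optimality guarantees need zero error, so they do not cover domains where fixed-depth networks solve the instances only suboptimally. Two further limits cannot be removed.

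**Proposition 1 (proof in Appendix A.7).** *(a) Already for $L=1$, no algorithm computes a valid $N$ for Theorem 3 from the domain and the sentence defining $\mathcal Q$. (b) There is a $C_2$-definable class with atomic goals in which one-layer max R-GNNs fit every finite set of examples, but no max R-GNN of any depth with a ReLU MLP readout is exact.*

In the class of part (b), the extracted tree classifies all examples correctly although no such network does.

## 6 WHERE FITTING IS NOT ENOUGH

The gap between fitting and generalizing reappears when any of four assumptions is dropped. We show this for all policies that compute their next move in logarithmic space. These include threshold policies and count trees. They also include every single R-GNN with rational weights, ReLU or threshold activations, and max or sum aggregation, since such a network has constant depth and its intermediate values have logarithmically many bits.

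**Theorem 4 (Counterexamples, proof in Appendix A.6).** *For each of the following conditions, there is a class $\mathcal Q$ that satisfies it but has no policy that runs in logarithmic space and is optimal on all solvable instances.*

*(a) $\mathcal Q$ is $C_2$-definable with atomic goals, and every finite set of examples is fitted by a two-layer R-GNN with **sum aggregation** and real embeddings.*

*(b) $\mathcal Q$ has atomic goals but is **not $C_2$-definable**, and every finite set of examples is fitted by a one-layer max R-GNN.*

*(c) $\mathcal Q$ is $C_2$-definable with **conjunctive goals**, and every finite set of examples is fitted by a one-layer max R-GNN.*

*(d) $\mathcal Q$ is $C_2$-definable with atomic goals, and every finite set of solvable instances is **solved optimally** by greedily following some one-layer max R-GNN.*

Part (a) shows a cost of the greater expressiveness of sums. With max aggregation, the ability to fit all finite sets implies that a symbolic policy exists. With sum aggregation, it does not even imply that a single network of the above kind is optimal. Part (d) shows that the training signal matters, since choosing one optimal move can require hard computations on the counts.

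**Other labels for conjunctive goals.** Part (c) concerns optimality for the whole goal. Alternatively, call a transition good if it begins a shortest action sequence that achieves a new goal atom and never undoes one, and take examples from the states where such a sequence exists. For these labels, the classification guarantees of Theorems 1 and 3 hold on every $C_2$-definable class, with any number of goal atoms (Appendix A.4).

## 7 RELATED WORK

**General policies and size generalization.** Anonymous (2027) proves a finite cover theorem for the encoder, and Theorem 3 gives one for a whole extracted policy. Drexler et al. (2024, Theorem 14) show that a GNN represents $V^*$ on a finite class exactly when there are no value conflicts. Theorem 1 shows when the absence of conflicts yields one finite policy for an infinite class. Yehudai et al. (2021) relate failures on large graphs to unseen local structures, and Wittig et al. (2026) give sufficient conditions for learning algorithms from small instances. Rosenbluth et al. (2023) compare aggregation functions when one network must work for all sizes.

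**Logical characterizations of GNNs.** Barceló et al. (2020) relate GNNs with global readout to $C_2$, and Cuenca Grau et al. (2025) obtain exact characterizations when both aggregation and readout are bounded. The closest result is that of Funk & Kojelis (2026). With bounded aggregation and arbitrary readout, they show that every *first-order* classifier computed by a GNN is definable in graded modal logic with global counting. Optimality of a transition is not first-order in general, so we cannot assume definability and instead derive it from monotonicity. Wałęga & Cuenca Grau (2026) derive definability for monotone node classifiers without global readout, using well-quasi-orders on trees. Our labels are not monotone, and the global readout is the main difficulty. Theorem 4(a) builds on the observation that GNNs with unbounded aggregation can recognize linear orders (Hauke & Wałęga, 2025; Funk & Kojelis, 2026).

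**Degree sequences.** Lemma 1 is a relative of Rao's conjecture, proved by Chudnovsky & Seymour (2014), that degree sequences are well-quasi-ordered by induced containment. Realizing the difference of two count vectors as a separate graph is the idea behind the proofs of its bounded and almost bounded cases (Altomare, 2010; Sivaraman, 2013). Viewing models of $C_2$ as edge-colored graphs with degree constraints follows Kopczyński & Tan (2015), and edge switching is classical. Theorem 3 also uses identification by enumeration (Gold, 1967).

## 8 CONCLUSION

For $C_2$-definable classes with atomic goals and predicates of arity at most two, fixed-depth max R-GNNs can fit the optimal transitions at every size only if a finite symbolic policy is optimal on all solvable instances. Such a policy can be extracted from any network of that depth that fits one sufficiently large finite training set. In this setting, the conjectured link between R-GNNs and symbolic policies thus holds for the readout as well as for the encoder. It remains open which natural conditions give a similar guarantee for policies that reach the goal suboptimally.

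## A PROOFS

We first define types and prove the embedding lemma. Theorems 2, 1 and 3 follow in this order, and the counterexamples come last. All structures are finite and nonempty, over a finite vocabulary of unary and binary predicates.

### A.1 Types

For distinct objects $u,v$, the *link* $\lambda(u,v)$ records which atoms $p(u,v)$ and $p(v,u)$ hold. The empty link counts as a link. We write $\lambda^-$ for the link $\lambda$ read in the opposite direction.

Fix $c\ge1$. The *$0$-type* of $u$ records its atoms $p(u)$ and $p(u,u)$. Its *$(k+1)$-type* consists of its $k$-type and, for each link $\lambda$ and $k$-type $\beta$, the number

$$\min\big(c,\ |\{v\ne u:\lambda(u,v)=\lambda \text{ and } v \text{ has } k\text{-type }\beta\}|\big).$$

The $(\ell,c)$-type, or just *type*, is the $\ell$-type. There are finitely many types, and each is a concept by induction.

Conversely, each concept is a union of types for all large $\ell$ and $c$. This standard fact follows by induction on formulas. In $\exists^{\ge k}y\,\psi(x,y)$, the formula $\psi$ is a Boolean combination of atoms, equalities and formulas with at most one free variable. Its truth at $(u,v)$ therefore depends only on the types of $u$ and $v$, on whether $u=v$, and on their link. In particular, each $C_2$ sentence depends only on a suitable census.

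Fix $\ell\ge1$, and call the $(\ell-1)$-type of an object its *base*. A *port* is a triple $e=(\alpha,\lambda,\beta)$ of a base, a link and a base. Its *reverse* is $\bar e=(\beta,\lambda^-,\alpha)$. A pair $(u,v)$ of distinct objects is *on $e$*, and $v$ is an *$e$-neighbor* of $u$, if the bases of $u,v$ are $\alpha,\beta$ and their link is $\lambda$. Let $\deg_e(u)$ be the number of $e$-neighbors of $u$. The type of $u$ consists exactly of its base and its *capped degrees* $\min(c,\deg_e(u))$.

When constructing a structure, we assign bases in advance. The next lemma confirms that they are the true ones.

**Lemma 2.** *Let $h:F\to G$ be a bijection that preserves $0$-types. Assign to each $u\in F$ the base of $h(u)$, and compute degrees in $F$ from the assigned bases. If $u$ and $h(u)$ have the same capped degrees for all $u$, then $h$ preserves types.*

*Proof.* Suppose that $h$ preserves $k$-types, where $k<\ell$. A base determines a $k$-type, so the assigned base of each object of $F$ gives its true $k$-type. The number of objects with link $\lambda$ and $k$-type $\beta$ is therefore a sum of degrees over the same ports at $u$ and at $h(u)$. A sum capped at $c$ is determined by its summands capped at $c$. Hence $h$ preserves $(k+1)$-types, and the claim follows by induction. □

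### A.2 Proof of Lemma 1

We isolate a bounded set of exceptional objects. We then attach the surplus objects of $G_j$ to the smaller structure without changing any capped degree.

**The core.** By convergence, the number of objects of $G_n$ that satisfy a concept is either eventually constant or tends to infinity. Call the concept *rare* in the first case and *abundant* in the second. Call a port $e$ *wide* if the concept "$\deg_e\ge k$" is abundant for every $k$, and *narrow* otherwise. Choose $t\ge c$ such that "$\deg_e\ge t$" is rare for every narrow $e$.

The *core* of $G_n$ consists of the objects that have a rare type or have $\deg_e\ge t$ for some narrow $e$. Being in the core is a rare concept. Let $R$ be its eventual size.

Let $d_e(u)$ be the number of $e$-neighbors of $u$ outside the core, and put $\delta_e(u)=\min(t,d_e(u))$. An object outside the core is *anchored* if, for some $e$, it is an $e$-neighbor of a core object $r$ with $d_e(r)<t$. Being anchored is also a rare concept, since each core object anchors fewer than $t$ objects per port.

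The *profile* of an object $u$ records:

- its type, whether it is in the core, and whether it is anchored;
- for each port $e$, the number $\delta_e(u)$ and the number of its $e$-neighbors in the core, capped at $t$.

There are finitely many profiles, and each is a concept. Objects with an abundant profile are neither in the core nor anchored. Choose $i_0$ such that, from $i_0$ on, every rare profile has its eventual count and every abundant profile occurs.

**The surplus.** Fix $i\ge i_0$. Let $P$ be the number of ports, $D=tP$ and $M=5(D+1)^2$. For all large $j$, there is a profile-preserving injection $g:G_i\to G_j$ such that $B=G_j\setminus g(G_i)$ contains at least $M$ objects of each abundant profile and no other objects.

Call $\delta_e(b)$, computed in $G_j$, the *$e$-demand* of $b\in B$, and let $a_e=\sum_{b\in B}\delta_e(b)$. If $a_e>0$, then at least $M$ objects of $B$ have positive $e$-demand. For all large $j$, the following hold.

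1. If $e$ and $\bar e$ are narrow, then $a_e=a_{\bar e}$. If moreover $e=\bar e$, then $a_e$ is even.
2. If $e$ is narrow and $\bar e$ is wide, then $a_e\ge a_{\bar e}$.
3. If $e$ is wide, then some abundant profile has $\delta_e=t$.

To see this, let $m_e(G_n)$ count the ordered pairs on $e$ with both objects outside the core. Then $m_e=m_{\bar e}$, and $m_e$ is even when $e=\bar e$. For narrow $e$ we have $\delta_e=d_e$ outside the core, so

$$a_e=m_e(G_j)-m_e(G_i).$$

This gives (1). For a wide port $f$, the number of objects with $\deg_f>t+R$ tends to infinity, and each of them has $d_f>t$. This gives (3). It also shows, in the situation of (2), that the sum $z_j$ of $d_{\bar e}(u)-\delta_{\bar e}(u)$ over the objects $u$ outside the core of $G_j$ tends to infinity. Once $z_j\ge m_e(G_i)$, we obtain $a_{\bar e}\le m_e(G_j)-z_j\le a_e$, which is (2).

Fix such a $j$, and let $H$ have the census of $G_i$. Identify the objects of $H$ with those of $G_i$ by a type-preserving bijection. "Core" and "profile" always refer to $G_i$ and $G_j$, whereas the links inside $H$ remain those of $H$.

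We build $F$ on the disjoint union of $H$ and $B$. Each object keeps its $0$-type and is assigned its present base. It remains to choose a link for every pair that meets $B$.

**Step 1: links between $B$ and the core.** For $b\in B$, choose $b^\circ\in G_i$ with the same profile. For every core object $r$, give $(b,r)$ the link that $(b^\circ,r)$ has in $G_i$. Up to the cap $t$, the object $b$ then has as many $e$-neighbors in the core as it has in $G_j$.

Suppose that $r$ gains $b$ as an $e$-neighbor. Since $b^\circ$ is outside the core and not anchored, $d_e(r)\ge t\ge c$ in $G_i$. As $r$ has the same type in $H$, it already has $\deg_e(r)\ge c$ there. So no capped degree of a core object changes.

**Step 2: demands involving a narrow port.** Call two objects of $B$ *joined* once their link has been chosen, even if that link is empty. We treat each set $\{e,\bar e\}$ that contains a narrow port once, with $e$ narrow. We place pairs on $e$ until all $\bar e$-demands are met, never exceeding any demand. Each object is therefore joined to at most $D$ others during this step.

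Suppose that some $\bar e$-demand is unmet. By (1) and (2), there are an unmet unit of $e$-demand at some object $u$ and a different unmet unit of $\bar e$-demand at some object $v$, where possibly $u=v$. There are two cases.

- *More than $2D(D+1)$ unordered pairs have been placed for $\{e,\bar e\}$.* At most $2(D+1)$ objects are equal or joined to $u$ or $v$, and they lie in at most $2D(D+1)$ joined pairs. So some placed pair $(x,y)$ on $e$ avoids all of them. Remove it, and place $(u,y)$ and $(x,v)$ on $e$. The degrees of $x$ and $y$ are unchanged, and the two units are met.
- *At most $2D(D+1)$ have been placed.* They involve at most $4D(D+1)$ objects. Since $a_e\ge a_{\bar e}>0$, each of the two demands is positive on at least $M>4D(D+1)+D+1$ objects. Choose an uninvolved $u'$ with positive $e$-demand. Then choose an uninvolved $v'$ with positive $\bar e$-demand that is neither equal nor joined to $u'$. Place $(u',v')$ on $e$.

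Both cases increase the number of placed pairs by one, so the process ends. If both ports are narrow, (1) shows that the $e$-demands are then met as well. Consequently, after this step, a demand on a port $f$ can be unmet only if $\bar f$ is wide.

**Step 3: the remaining demands.** Split $B$ into $B_0,B_1,B_2$, each containing more than $D$ objects of every abundant profile. For each $b\in B_k$ and each unit of $f$-demand that Step 2 left unmet at $b$, choose an object $w\in B_{(k+1)\bmod 3}$ that has $\delta_{\bar f}(w)=t$ and is not yet joined to $b$. Place $(b,w)$ on $f$.

Such a $w$ exists by (3). Indeed, $b$ is joined to objects of that part only through Step 2 or through its own choices, and hence to at most $D$ of them.

An object exceeds its demand on a port only if that demand is $t$. So, for every $e$, the number of $e$-neighbors that $b$ now has in $B$, capped at $t$, is $\delta_e(b)$. Together with Step 1, every $b\in B$ now has the same capped degrees as in $G_j$.

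**Step 4: all other pairs.** Every pair still without a link consists of two objects outside the core, so their types $\sigma,\tau$ are abundant. We claim that there is a port $e$ such that $\sigma$ has capped $e$-degree $c$ and $\tau$ has capped $\bar e$-degree $c$.

Suppose not, and let $G_n$ have $n_\sigma$ and $n_\tau$ objects of these types. Every ordered pair of distinct objects of types $\sigma,\tau$ then contributes to a degree smaller than $c$ at one of its ends. Hence

$$n_\sigma(n_\tau-1)\le cP(n_\sigma+n_\tau),$$

which is impossible because both numbers tend to infinity. We place each remaining pair on such a port. This changes no capped degree.

**Conclusion.** All links are now chosen, and $H$ is an induced substructure of $F$. The map $F\to G_j$ that equals $g$ on $H$ and the identity on $B$ satisfies the hypothesis of Lemma 2. So $F$ has the census of $G_j$. □

### A.3 Proof of Theorem 2

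*The optimistic value is eventually constant along every convergent sequence in $\mathcal T$.* Take $i_0$ from Lemma 1, and choose $i\ge i_0$ with the least value $V_\downarrow(G_i)$. Let $H$ attain this value and have the census of $G_i$. For all large $j$, the lemma gives an extension $F$ of $H$ with the census of $G_j$. Then $F\in\mathcal T$, and

$$V_\downarrow(G_j)\le V(F)\le V(H)=V_\downarrow(G_i).$$

Equality follows from the choice of $i$.

*Finitely many tests suffice.* Enumerate all threshold tests. If no finite set of them determines $V_\downarrow$, then for each $n$ there are $G_n,G'_n\in\mathcal T$ that agree on the first $n$ tests and have different optimistic values. By a diagonal argument, there are indices $n_1<n_2<\cdots$ such that $G_{n_1},G_{n_2},\ldots$ is convergent. The interleaved sequence $G_{n_1},G'_{n_1},G_{n_2},G'_{n_2},\ldots$ is then convergent too. Its optimistic values are not eventually constant, a contradiction. □

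### A.4 Proof of Theorem 1

Let $\mathcal T_d$ be the class of pairs $(s,s')$ of states of $\mathcal Q$ that have the same objects and goal and differ in exactly $d$ atoms. Here $d$ ranges from $0$ to the largest number of effects of a schema, so every transition lies in some $\mathcal T_d$.

Each $\mathcal T_d$ is $C_2$-definable. For a binary predicate, the changed atoms can be counted up to $d$ by stating how many objects are the first argument of exactly $k$ of them, for $1\le k\le d$, and that no object is the first argument of more. Choose $\ell,c$ such that the census determines membership in each $\mathcal T_d$, as well as the color counts of $s$ and of $s'$ after $L$ rounds.

For a pair $G=(s,s')$ in $\mathcal T_d$, put $V(G)=V^*(s)$ and $W(G)=V^*(s')$ if $s'$ is a successor of $s$. Otherwise put $V(G)=W(G)=\infty$. We use only two properties.

- **(P1)** $V$ and $W$ are monotone on each $\mathcal T_d$.
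- **(P2)** $V\le W+1$. The examples are the pairs with $V<\infty$, and the good examples are those among them with $V=W+1$.

Property (P2) is immediate. For (P1), let $(s,s')$ be an induced substructure of $(r,r')$, both in $\mathcal T_d$. We may assume that some action $a$ leads from $s$ to $s'$. Since $a$ mentions only its parameters, it is applicable in $r$ and changes the same $d$ atoms there. The states $r$ and $r'$ differ in these atoms and hence in no others, so $a$ leads from $r$ to $r'$.

Both pairs have exactly one goal atom, so they have the same goal. Every plan for $s$ is therefore a plan for $r$, and every plan for $s'$ is a plan for $r'$. This proves (P1).

By Theorem 2, applied to $V$ and $W$ on each $\mathcal T_d$, there is a threshold policy $\varphi$ that accepts exactly the pairs in $\bigcup_d\mathcal T_d$ with $W_\downarrow<V_\downarrow$.

Let $G$ be an example in no $L$-conflict. Then all examples with its census have its label. By (P2), the other pairs with this census have $V=W=\infty$.

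- If $G$ is good, then $V=W+1$ on all pairs with its census, where $\infty+1=\infty$. Since $V(G)$ is finite, $V_\downarrow(G)=W_\downarrow(G)+1<\infty$, and $\varphi$ accepts.
- If $G$ is bad, then $V\le W$ on all pairs with its census. Hence $V_\downarrow(G)\le W_\downarrow(G)$, and $\varphi$ rejects.

Finally, if every finite set of examples can be fitted, then there is no $L$-conflict, since no network fits a conflicting pair. So $\varphi$ is exact. □

**Labels for conjunctive goals.** Let $U(s)$ be the length of a shortest action sequence that achieves a new goal atom and never undoes one. For a transition, put $V=U(s)$. Put $W=\infty$ if the transition undoes a goal atom, $W=0$ if it undoes none and achieves one, and $W=U(s')$ otherwise.

Such an action sequence remains valid in every induced extension, even one with more goal atoms. An extension within $\mathcal T_d$ has the same changed atoms, with the same goal status. So (P1) and (P2) hold for the labels of Section 6, and both this proof and the next apply to them.

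### A.5 Proof of Theorem 3

We use the many-sorted form of the theorem of Kopczyński & Tan (2015): for a $C_2$ sentence $\psi$ and unary predicates $A_1,\ldots,A_k$, the set of vectors $(\#A_1,\ldots,\#A_k)$ over the finite models of $\psi$ is semilinear. The same holds for concepts, which can be named by fresh predicates. Semilinear sets are the sets definable in Presburger arithmetic (Ginsburg & Spanier, 1966). By quantifier elimination, they are Boolean combinations of linear inequalities and congruences.

A network's map $s\mapsto\mathbf n(s)$ is determined by an ordered partition of the finitely many colors that occur in $\mathcal Q$. There are finitely many such partitions. We choose a bound for each and let $N$ be the largest.

*Case 1: some good example and some bad example have the same vector $(\mathbf n(s),\mathbf n(s'))$.* Take a bound at least as large as both examples. No network with this partition fits $T_N$.

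*Case 2: there are no such examples.* Then there is no $L$-conflict, and the policy $\varphi$ of Appendix A.4 is exact. The set $Y$ of vectors $(\mathbf n(s),\mathbf n(s'))$ over all pairs accepted by $\varphi$ is semilinear, and it contains the vector of every good example.

Conversely, let $\varphi$ accept $G$, and let $H$ have the census of $G$ and attain $W_\downarrow(G)$. Then $W(H)<V_\downarrow(G)\le V(H)\le W(H)+1$, so $H$ is a good example with the same vector as $G$. Thus $Y$ is exactly the set of vectors of good examples, and it contains no vector of a bad one.

Hence an exact count tree exists. Let $b$ be its length. Finitely many count trees have length at most $b$, and each of them that is not exact errs on some example. Choose one such example per tree, and take a bound at least as large as all of them.

Now let a network fit $T_N$. Its partition falls under Case 2, and its labels on $T_N$ are the true ones. The exact tree reproduces them, so a shortest tree that does so has length at most $b$. That tree makes no error on $T_N$, and is therefore exact. □

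### A.6 Proof of Theorem 4

By the space hierarchy theorem, some set $K\subseteq\mathbb N$, written in binary, is decidable in space $O(2^n)$ but not in space $O(n)$. Written in unary, $K$ is then decidable in linear but not in logarithmic space. Let $\chi(m)\in\{0,1\}$ indicate whether $m\in K$.

**The common construction.** The domains have objects called *cells* and a static relation $\mathsf{next}$ on them. Every cell has exactly one successor and one predecessor, except that a unique first cell has no predecessor and a unique last cell has no successor. The cells thus form one path, the *list*, and possibly some cycles. Let $m$ be the number of cells of the list.

A deterministic machine with finitely many heads uses the list as its tape. Its control state is a unary atom of the first cell, head positions and tape symbols are unary atoms, and its instructions are action schemas. The class requires exactly one control state, one position per head and one symbol per cell. In the control state $\mathsf{start}$, which is never re-entered, it also requires a blank tape with all heads on the first cell. These conditions are expressible in $C_2$ and preserved by actions. The goal is the control state $\mathsf{done}$, which has no instruction.

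A start state has two successors, *bet 0* and *bet 1*, which change only the control state. The machine remembers the bet. In our constructions, every other state has at most one successor up to renaming, so every example that is not a bet is good.

One layer lets the readout see both control states and the number of objects with each unary predicate. An MLP can take prescribed values on finitely many inputs. To fit every finite set, it thus suffices that the label of a bet is a function of $(\mathbf E(s),\mathbf E(s'))$.

**Part (a).** Add a binary predicate $\mathsf{lt}$ on cells, unrestricted by the class, and a predicate $\mathsf{visited}$ that is empty in start states. The machine marks the cells of the list as visited. Using two heads, it executes, for each pair with $u$ before $v$ on the list, an action that requires and deletes $\mathsf{lt}(u,v)$. It then computes $\chi(m)$. Up to here, the bet has no influence.

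After bet 1, two more steps reach $\mathsf{done}$. After bet 0, one more step does, but it is applicable only if $\chi(m)=0$, some cell is unvisited, or some $\mathsf{lt}$ atom remains. All versions of this step lead to the same successor.

A start state is solvable exactly when $\mathsf{lt}$ contains the order of the list. Call it *clean* if there are no cycles and $\mathsf{lt}$ equals this order. In a solvable start state, the only good bet is 1 if the state is clean and $m\in K$, and 0 otherwise.

Let $q(u)$ be the number of atoms $\mathsf{lt}(u,v)$. A solvable start state is clean exactly when

$$q(\text{last cell})+\sum_{\mathsf{next}(u,v)}|q(u)-q(v)-1|=0.$$

Clean states satisfy the equation. Conversely, the equation excludes cycles and gives $q=m-i$ at the $i$-th cell, which leaves no $\mathsf{lt}$ atom beyond the required ones.

With sum aggregation, the first layer computes $q$, and the messages of the second layer compute the terms of the equation. Separate coordinates allow both layers to share their weights. The readout therefore sees whether the state is clean, in which case $m$ is the number of cells. So every finite set of examples can be fitted.

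**Part (b).** Exclude cycles from the class. The machine computes $\chi(m)$ and reaches $\mathsf{done}$ exactly when the bet equals it. Since $m$ is the number of cells, the readout's input determines every label. The lower bound below and Theorem 1 imply that this class is not $C_2$-definable.

**Part (c).** Allow cycles, and add $\mathsf{visited}(u)$ to the goal for every cell $u$, with no cell visited in start states. The machine marks the list as visited and continues as in (b). Start states with a cycle are unsolvable. In all examples that are bets, $m$ is therefore again the number of cells.

**Part (d).** Add objects called *tokens*, each carrying at most one of the atoms $\mathsf{tok}_0,\mathsf{tok}_1$ and otherwise interchangeable. After bet $b$, the machine computes $\chi(m)$ independently of $b$ and runs $2m+1$ rounds. In each of the first $2m$ rounds, it must delete a true $\mathsf{tok}_b$ atom. In the last round, it must do so if $b\ne\chi(m)$, and it takes an idle step otherwise. It then reaches $\mathsf{done}$.

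If the start state has $y_b$ tokens of kind $b$, then bet $b$ succeeds exactly when $m$ belongs to

$$I_b=\{k\ge1: 2k+|b-\chi(k)|\le y_b\}.$$

When both bets succeed, their plans are equally long. The sets $I_0,I_1$ are initial segments of the positive integers, so one contains the other. Choosing a bet with the larger set is thus optimal in every solvable start state. This choice depends only on $(y_0,y_1)$, so a one-layer max R-GNN reproduces it on any finite set of instances.

**The lower bound.** Given $m$ in unary, we can write down in logarithmic space a start state with a list of $m$ cells and no cycles. We make it clean in (a), and give it $2m$ tokens of each kind in (d). In all four domains, this state is solvable and its only optimal move is bet $\chi(m)$. Logarithmic-space computations are closed under composition, so an optimal policy running in logarithmic space would decide unary $K$ in logarithmic space, a contradiction. □

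### A.7 Proof of Proposition 1

**Part (a).** Given a Turing machine $Z$ with a one-way infinite tape, use the common construction of Appendix A.6. Simulate $Z$ from the blank tape until it halts or tries to move beyond the last cell. After bet 1, two more steps reach $\mathsf{done}$. After bet 0, one more step does, provided that $Z$ halted.

Consider the one-layer network that records only the control state and accepts every transition except bet 0. Suppose that $Z$ halts after visiting exactly $S\ge2$ cells. Then the network fits all examples with fewer than $S$ objects.

Compare the start state with a list of $S$ cells to the start state with a list of one cell and a cycle of $S-1$ cells. Bet 0 is good in the first and bad in the second, and the network's counts are the same. So no count tree for this network is exact, and every valid $N$ is at least $S$. A computable $N$ would thus bound the space used by every halting machine, which would decide the halting problem.

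**Part (b).** The class has one object holding the control state, and $n$ further objects with a static symmetric relation $\mathsf{partner}$. Each of these has exactly one partner, and at most one is its own partner. This is expressible in $C_2$. After bet 1, two steps reach the goal. After bet 0, one step with precondition $\mathsf{partner}(x,x)$ does.

Bet 0 is therefore good exactly when $n$ is odd, and bet 1 exactly when $n$ is even. All other examples are good, so one-layer networks fit every finite set.

In any max R-GNN, induction on the layers shows that all $n$ objects receive the same embedding, independent of $n$. Indeed, each receives one message as the first argument and one as the second argument of a $\mathsf{partner}$ atom whose arguments have equal embeddings. The readout's input for bet 0 is thus an affine function of $n$. Along this line, a ReLU MLP is piecewise linear with finitely many pieces, so its sign is eventually constant. Hence the network is not exact. □
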